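# The Price of a Nonparametric Factor in Simultaneous Binary Response Models with Discrete Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan, Maurel and Zhang identify a triangular binary model with discrete outcome regressors by linking its errors through a linear factor structure. They remark that their rank condition also suffices when the factor enters through an unknown function. We show that it does not, and we determine what does. Suppose that the regressors have finite support, and that the selection index ranges over a common interval on which the factor term has a range of length $L$. A continued fraction algorithm then yields a polyhedron that is the sharp identified set when there are no always-takers or never-takers. Otherwise the two sets have the same affine hull, under a nondegeneracy condition. In this setting, dropping linearity at most doubles the range needed for point identification, and the constant two is optimal. With one binary regressor and a treatment coefficient in $(0,1)$, the threshold is $L=1$ if the coefficient is irrational and $L=1-1/q$ if it has denominator $q$. If the regressor also shifts the support of the selection index, the cost of dropping linearity is unbounded. In a smooth binary example with an irrational coefficient, the Fisher information has exact order $(L-1)_+$.

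## 1 Introduction

A factor structure is a common compromise between a parametric model for the unobservables and no model at all. Khan, Maurel and Zhang (2023, henceforth KMZ) show how useful this compromise is when a binary outcome depends on an endogenous binary treatment. They relate the outcome error $U$ to the selection error $V$ by
$$U=\gamma_0V+\Pi, \tag{1.1}$$
with $\Pi$ independent of $V$. The outcome coefficients are then point identified under a rank condition, even if every outcome regressor is discrete.

In this paper we ask how much of that result survives without linearity, that is, when
$$U=g_0(V)+\Pi \tag{1.2}$$
and $g_0$ is unknown. KMZ state, in Remark 1 of the arXiv version, that it is enough to substitute $g_0$ for the linear function in their rank condition.

That statement is false. Take a bivariate probit with one binary regressor whose coefficient is one, and a treatment coefficient of $2/5$. Let the instrument move $g_0$ over an interval of length $0.7$. The rank condition holds. Yet under (1.2) the identified set for the treatment coefficient is exactly $(1/3,1/2)$.

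Our main result explains this example and covers every finite design in which the selection index has a common support. We sort the values of the outcome index and run a subtractive Euclidean algorithm on the gaps between them. Each step uses up part of the range of $g_0$. The nonparametric model then behaves like the linear model with the reduced gaps and the range that is left. This gives the identified set when there are no always-takers or never-takers. Under a nondegeneracy condition on those two groups, it gives the exact threshold for point identification, which is at most twice the linear threshold.

We then let the regressors shift the support of the selection index. The ratio of the two thresholds becomes unbounded. Finally, in a smooth binary example, we find the order at which the information vanishes as the range falls to the threshold.

Section 2 presents the model and the main results, and relates them to earlier work. Section 3 treats shifted supports and Fisher information. Section 4 concludes. Proofs are in Sections A–F.

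Notation: $\mathbf 1\{\cdot\}$ is the indicator function, $x_+=\max(x,0)$, and $\theta^\perp$ is the hyperplane orthogonal to $\theta$. "Smooth" means $C^\infty$. A statement holds "near" a set if it holds on a neighborhood of that set.

## 2 Triangular Binary Model with a Nonparametric Factor

### 2.1 Set-up and the Sharp Identified Set

The model is
$$Y_1=\mathbf 1\{Z'\beta_0+\alpha_0Y_2-g_0(V)-\Pi>0\},\qquad Y_2=\mathbf 1\{X-V>0\}. \tag{2.1}$$
The vector $Z$ collects the outcome regressors. As in KMZ, the selection index $X$ is treated as observed. Write $\theta_0=(\beta_0',\alpha_0)'\in\mathbb R^p$, with $p\ge2$. We use the following assumptions.

**C1** The support $\mathcal Z$ of $Z$ is finite and lies in no affine hyperplane of $\mathbb R^{p-1}$. The first coordinate of $\theta_0$ is one.

**C2** $V$, $\Pi$ and $(Z,X)$ are mutually independent. The density $f_V$ is continuous and positive on an open interval $\mathcal V$, and zero elsewhere. The function $g_0$ is continuous on $\mathcal V$. The distribution function $F_0$ of $\Pi$ has a bounded, continuous, positive density $f_0$ on $\mathbb R$.

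**C3** There is an open interval $\mathcal X\subset\mathcal V$ such that, for each $z\in\mathcal Z$, the law of $X$ given $Z=z$ is equivalent to Lebesgue measure on $\mathcal X$. The interval $g_0(\mathcal X)$ has length $L\in(0,\infty)$.

**C4** Let $\mathcal V_-=\{v\in\mathcal V:v<\inf\mathcal X\}$ and $\mathcal V_+=\{v\in\mathcal V:v>\sup\mathcal X\}$. If $\mathcal V_-$ is nonempty, the functions $v\mapsto f_0(t-g_0(v))$ are linearly independent on it, as $t$ runs over the distinct values of $z'\beta_0+\alpha_0$. The same holds for $\mathcal V_+$ and the distinct values of $z'\beta_0$.

**Remark 2.1.** The sets $\mathcal V_-$ and $\mathcal V_+$ are the always-takers and the never-takers. Assumption C4 is vacuous if $\mathcal X=\mathcal V$. It also holds if $f_0$ is real analytic and $g_0$ is nonconstant on each nonempty tail. Indeed, a relation $\sum_tc_tf_0(t+w)=0$ on an interval then extends to $\mathbb R$. Its Fourier transform gives $\sum_tc_te^{it\xi}=0$ for small $\xi$, so every $c_t$ is zero.

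A *structure* is a collection $(\theta,g,F,f_V)$ satisfying C2 and $\theta_1=1$. The identified set $\Theta_I$ consists of the vectors $\theta$ of all structures that generate the true law of $(Y_1,Y_2)$ given $(Z,X)$.

Call $r=(z',y)'\in\mathcal Z\times\{0,1\}$ a *cell*, and put $u=-g_0$. Under C3 we move a constant into $\Pi$ so that $u(\mathcal X)$ has closure $[0,L]$. Let $P^{ij}(z,x)=P(Y_1=i,Y_2=j\mid Z=z,X=x)$. On $\mathcal X$ the data reveal $f_V$, and also
$$\frac{\partial_xP^{11}(z,x)}{f_V(x)}=F_0(z'\beta_0+\alpha_0+u(x)),\qquad -\frac{\partial_xP^{10}(z,x)}{f_V(x)}=F_0(z'\beta_0+u(x)). \tag{2.2}$$
They therefore reveal every *match*, meaning every equality $r'\theta_0+u(x)=\bar r'\theta_0+u(\bar x)$. The rank condition of KMZ asks for $p$ matches between treated and untreated cells, with linearly independent differences $r-\bar r$.

To describe $\Theta_I$, order the cells so that $r'\theta_0$ is nondecreasing. Let $e_1,\dots,e_m$ be the distinct differences between consecutive cells. They span $\mathbb R^p$ by C1. The numbers $d_i=e_i'\theta_0\ge0$ are the *gaps*.

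We now run the *fully subtractive algorithm*. Start from $e_i^0=e_i$, and write $d_i^n=(e_i^n)'\theta_0$. At stage $n$, the *pivot* $j_n$ is the first index of a smallest positive gap. Set
$$e_i^{n+1}=\begin{cases}e_i^n-e_{j_n}^n&\text{if }i\ne j_n\text{ and }d_i^n>0,\\ e_i^n&\text{otherwise,}\end{cases}\qquad \pi_n=d^n_{j_n},\qquad S_n=\sum_{k<n}\pi_k .$$
Let $S_\infty=\lim S_n\le\infty$, and let $\mathcal A$ be the set of indices that are the pivot infinitely often. Fix a stage $N_*$ from which on all pivots lie in $\mathcal A$ and no further gap becomes zero.

If $L<S_\infty$, define $N$ by $S_N\le L<S_{N+1}$. Otherwise put $N=N_*$. With $L_N=L-S_N$, let $\mathcal P(L)$ be the set of $\theta$ with $\theta_1=1$ such that, for some $\kappa>0$ and all $i$,
$$(e_i^N)'\theta=\kappa d_i^N\ \text{ if }d_i^N\le L_N,\qquad (e_i^N)'\theta>\kappa L_N\ \text{ if }d_i^N>L_N. \tag{2.3}$$
This is a relatively open convex polyhedron containing $\theta_0$.

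**Theorem 2.1.** *Let C1–C3 hold.*

1. *$\Theta_I\subset\mathcal P(L)$.*
2. *If $\mathcal X=\mathcal V$, then $\Theta_I=\mathcal P(L)$.*
3. *If C4 holds and $\theta\in\mathcal P(L)$, then $\theta_0+\tau(\theta-\theta_0)\in\Theta_I$ for all small $\tau$. Hence $\Theta_I$ and $\mathcal P(L)$ have the same affine hull.*

The equivalent structures in the proof are obtained by smooth transformations and perturbations of the true one. Assuming that $g_0$ and $F_0$ are smooth therefore does not help.

To state the threshold for point identification, put
$$e_i^*=e_i^{N_*},\qquad c_i=d_i+\sum_{n:\,j_n=i}\pi_n,$$
and define
$$L^{\rm np}=\min\{L\ge0:\theta_0^\perp\subset\operatorname{span}(e_i^*:c_i\le L)\},$$
$$L^{\rm lin}=\min\{L\ge0:\theta_0^\perp\subset\operatorname{span}(e_i:d_i\le L)\}.$$

**Theorem 2.2.** *Let C1–C4 hold.*

1. *$\theta_0$ is point identified if and only if $L\ge L^{\rm np}$.*
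2. *If $g_0$ is linear and only linear $g$ are admitted, $\theta_0$ is point identified if and only if $L\ge L^{\rm lin}$.*
3. *$L^{\rm lin}\le L^{\rm np}\le2L^{\rm lin}$. For no $p\ge2$ can the constant $2$ be lowered.*

### 2.2 One Binary Regressor

With one binary regressor the answer is explicit, and C4 is not needed. Recall the *Stern–Brocot intervals* of $\alpha_0\in(0,1)$. The first is $(0/1,1/1)$. The interval $(a/k,a'/k')$ is followed by the part that contains $\alpha_0$ after a cut at $(a+a')/(k+k')$. The sequence ends if the cut equals $\alpha_0$.

**Theorem 2.3.** *Let C1–C3 hold with $\mathcal Z=\{0,1\}$ and $0<\alpha_0<1$. Put $L^*=1$ if $\alpha_0$ is irrational, and $L^*=1-1/q$ if $\alpha_0$ has denominator $q$ in lowest terms. If $L\ge L^*$, then $\alpha_0$ is point identified. If $L<L^*$, its identified set is the first Stern–Brocot interval $(a/k,a'/k')$ of $\alpha_0$ with*
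$$\max(k\alpha_0-a,\ a'-k'\alpha_0)<1-L. \tag{2.4}$$

The rank condition of KMZ holds as soon as $L>\max(\alpha_0,1-\alpha_0)$. It is thus insufficient for every irrational $\alpha_0\in(0,1)$. For $\alpha_0=(\sqrt5-1)/2$ and $L=0.7$, $0.8$, $0.9$, it holds in each case, and the identified sets are $(1/2,2/3)$, $(3/5,2/3)$, $(3/5,5/8)$. KMZ's theorem for the linear structure is unaffected.

The failure is easy to see when $\alpha_0=0.4$ and $L=0.7$. Matches between different cells join values of $u$ that are $0.4$ or $0.6$ apart. Each of them jumps over the interval $(0.3,0.4)$. Stretching that interval preserves every match, but it adds the same amount to both distances and so changes their ratio.

### 2.3 Connection with Prior Literature

Vytlacil and Yildiz (2007) identify the triangular binary model without a factor structure, using outcome regressors that can offset the treatment exactly. Shaikh and Vytlacil (2011) and Mourifié (2015) give bounds when this is impossible. Han and Vytlacil (2017) use a parametric copula instead. KMZ is the closest paper to ours. We know of no earlier description of the identified set under (1.2).

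The idea of iterating matches appears in D'Haultfœuille and Février (2015) and Torgovitsky (2015), for nonseparable models with a discrete instrument. Equations of the form (2.2) also occur in measurement theory. Levine (1970) uses a group generated by a family of curves to study when they can be made parallel. Gonzales (2000) shows that additive representations with only one solvable component need not be unique up to affine maps. Here the bounded range makes the translations only partially defined, and we compute the resulting set of coefficients.

Our arithmetic tools come from combinatorics on words. The threshold $L^*$ is the bound of Fine and Wilf (1965) for the periods $\alpha_0$ and $1-\alpha_0$. Lemma A.2 adapts to increasing functions the reduction used for words with several periods by Castelli, Mignosi and Restivo (1999) and Tijdeman and Zamboni (2003). Meester (1989) used the same algorithm in a percolation problem. The matrix convergence in Lemma A.3 is the fact behind the unique ergodicity of the words of Arnoux and Rauzy (1991); see Dynnikov, Hubert and Skripchenko (2020). We prove the versions that we need.

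## 3 Shifted Supports and Fisher Information

### 3.1 Regressors That Enter the Selection Equation

Assumption C3 fails if $Z$ enters the selection equation and the instrument is bounded. To cover this case we replace C3 and C4 by the following assumption.

**D** $X=Z'\delta_0+Z_2$, where $Z_2$ is independent of $Z$ and has a law equivalent to Lebesgue measure on $(-\rho,\rho)$, with $0<\rho<\infty$. Moreover $\mathcal V=\mathbb R$, $g_0$ is strictly monotone, $f_0$ is real analytic, and the values $z'\beta_0$ are distinct.

These are conditions on the true structure. Competing structures remain as in Section 2.1.

Let $\mathcal X_z=(z'\delta_0-\rho,z'\delta_0+\rho)$, and let $I_z$ be the closure of $u(\mathcal X_z)$. Write $I_r=I_z$ for $r=(z',y)'$. A *chain* consists of points $w_0,\dots,w_n$ and cells $r_k,\bar r_k$ with
$$w_{k-1}\in I_{r_k},\qquad w_k\in I_{\bar r_k},\qquad r_k'\theta_0+w_{k-1}=\bar r_k'\theta_0+w_k\qquad(1\le k\le n).$$
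Let $\mathcal B(\rho)$ be the space of $\Delta\in\mathbb R^p$ for which $\sum_k(r_k-\bar r_k)'\Delta$ is bounded over all chains. It contains $\theta_0$.

**Theorem 3.1.** *Under C1, C2 and D, $\Theta_I\subset\mathcal B(\rho)$. With everything but $\rho$ fixed, $\operatorname{span}\Theta_I=\mathcal B(\rho)$ for all but at most $p-1$ values of $\rho$.*

Outside these values, $\theta_0$ is point identified exactly when $\mathcal B(\rho)$ is a line. In the binary case there is a closed form that is valid for every $\rho$.

**Theorem 3.2.** *Let C1, C2 and D hold with $\mathcal Z=\{0,1\}$, $g_0(v)=\gamma_0v$ and $\alpha_0$ irrational. Put $L=2|\gamma_0|\rho$ and $s=-\gamma_0\delta_0$. In the model with $g$ unrestricted, $\alpha_0$ is point identified if and only if*
$$L\ge\max(|\alpha_0|+|s|,\ |1+s|). \tag{3.1}$$

Take $s=-1$. Once $L>|\alpha_0|$, each treated cell is matched with each untreated cell, so the rank condition of KMZ holds. If $g$ is known to be linear, these matches give $\alpha=\kappa\alpha_0$ and $\alpha-1=\kappa(\alpha_0-1)$, where $\kappa=\gamma/\gamma_0$. Hence $\alpha=\alpha_0$. Without that knowledge one needs $L\ge1+|\alpha_0|$. The ratio of the two requirements tends to infinity as $\alpha_0\to0$.

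### 3.2 Information near the Threshold

We return to a common support and consider the following example.

**E** C2 holds, with $f_V$ and $f_0$ smooth and positive on $\mathbb R$, and $g_0(v)=-v$. The coefficient $\alpha_0\in(0,1)$ is irrational. $Z$ is Bernoulli$(1/2)$ with coefficient one. $X$ is uniform on $(0,L)$ and independent of $Z$.

A *path* is a family of structures $(\alpha_0+\tau,g_\tau,F_\tau,f_{V,\tau})$ equal to the true one at $\tau=0$. We require the three functions to be $C^2$ jointly in $\tau$ and their argument. We also require the choice probabilities to have derivatives $\dot P^{ij}$ at $\tau=0$. Let $\mathcal I(L)$ be the infimum over paths of the Fisher information $E\sum_{i,j}(\dot P^{ij})^2/P^{ij}$.

**Theorem 3.3.** *Under E there are constants $0<c\le C$, not depending on $L$, such that*
$$c\,(L-1)_+\le\mathcal I(L)\le C\,(L-1)_+\qquad(0<L\le2).$$
*The infimum over paths with linear $g_\tau$ is at least $c$ for $1\le L\le2$.*

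At $L=1$ the coefficient is point identified by Theorem 2.3, but its information is zero. No regular root-$n$ estimator then exists (Chamberlain, 1986). As $L\downarrow1$, the variance bound $1/\mathcal I(L)$ grows like $1/(L-1)$, whereas it stays bounded under linearity.

## 4 Conclusion

With discrete regressors, linearity of the factor structure has identifying power of its own. Under C1–C4 it saves at most half of the range that the instrument must generate. When a regressor shifts the selection index, it can save an arbitrarily large share of that range.

Two questions remain open. With always-takers or never-takers, we determine the whole identified set only in the setting of Theorem 2.3; elsewhere we obtain its affine hull. We also do not construct an estimator that attains the order in Theorem 3.3.

## A Proof of Theorem 2.1

Under C3, put $\mathcal X_z=\mathcal X$ and $I_z=[0,L]$ for all $z$. Under either C3 or D, an observationally equivalent structure has the same $f_V$ on each $\mathcal X_z$, and the same functions (2.2). So the increasing homeomorphism $\psi=F^{-1}\circ F_0$ satisfies
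$$\psi(r'\theta_0+u(x))=r'\theta-g(x),\qquad r=(z',y)',\ x\in\mathcal X_z. \tag{A.1}$$

For $d\in[0,\infty)^m$ and $L\ge0$, let $K(d,L)$ be the set of $(b,\ell)\in\mathbb R^m\times\mathbb R$ that admit a *solution*. A solution is a continuous, strictly increasing $h$ on $[0,L]$ with $h(0)=0$, $h(L)=\ell$ and
$$h(w+d_i)=h(w)+b_i\ \text{ on }[0,L-d_i]\ \text{ if }d_i\le L,\qquad b_i>\ell\ \text{ if }d_i>L. \tag{A.2}$$
Let $K^\infty(d,L)$ be the subset for which $h$ can be chosen smooth, with positive derivative near $[0,L]$ and each identity valid near $[0,L-d_i]$. Let $K^{\rm lin}(d,L)$ be the subset for which $h(w)=\kappa w$ is a solution for some $\kappa>0$. Then $K^{\rm lin}\subset K^\infty\subset K$. Write $b(\theta)=(e_i'\theta)_{i\le m}$.

**Lemma A.1.** *Let C1–C3 hold.*

*(a) If $\theta\in\Theta_I$, then $(b(\theta),\ell)\in K(d,L)$ for some $\ell$.*

*(b) Let $(b(\theta),\ell)\in K^\infty(d,L)$, with solution $h$. Then there is a smooth $\psi$ on $\mathbb R$, with $\psi'>0$ everywhere and $\psi'=1$ outside a compact set, such that*
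$$\psi(r'\theta_0+w)=r'\theta+h(w)\quad\text{for all cells }r\text{ and all }w\text{ near }[0,L]. \tag{A.3}$$

*Proof.* (a) By (A.1) and continuity, $\psi(r'\theta_0+w)-r'\theta$ does not depend on $r$ for $w\in[0,L]$. Subtract its value at $0$ and call the result $h$. Let $r$ and $\bar r=r+e_i$ be consecutive cells. If $d_i\le L$, apply $\psi$ to $r'\theta_0+(w+d_i)=\bar r'\theta_0+w$ to get the identity in (A.2). If $d_i>L$, apply it to $r'\theta_0+L<\bar r'\theta_0$ to get the inequality.

(b) Use (A.3) to define $\psi$ on the windows $r'\theta_0+[-\varepsilon,L+\varepsilon]$, with $\varepsilon$ small. For consecutive cells with $d_i\le L$, the definitions agree on the overlap by (A.2). If $d_i>L$, the two windows are disjoint, and their images are disjoint and in the same order because $b_i>\ell$. A point in two windows lies in all intermediate ones, so the definition is consistent. Interpolate smoothly between the components, and extend to $\mathbb R$. ∎

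**Lemma A.2.** *Let $d_j\le L$ be a smallest positive coordinate of $d$. Obtain $(\hat d,\hat b)$ by subtracting $(d_j,b_j)$ from $(d_i,b_i)$ for each $i\ne j$ with $d_i>0$. Put $\hat L=L-d_j$ and $\hat\ell=\ell-b_j$.*

*(a) A solution for $(b,\ell)\in K(d,L)$ restricts to a solution for $(\hat b,\hat\ell)\in K(\hat d,\hat L)$.*

*(b) If $(\hat b,\hat\ell)\in K^\infty(\hat d,\hat L)$, then $(b,\ell)\in K^\infty(d,L)$.*

*Proof.* The conditions for indices with $d_i=0$ or $d_i>L$ are the same in both systems.

(a) We have $h(\hat L)=\ell-b_j$. For $i\ne j$ with $0<d_i\le L$, and $w\in[0,L-d_i]=[0,\hat L-\hat d_i]$,
$$h(w+d_i)=h(w+\hat d_i)+b_j. \tag{A.4}$$
This gives the reduced identity for $i$. If $d_j\le\hat L$, the identity for $j$ is inherited. Otherwise $b_j=h(d_j)>h(\hat L)=\hat\ell$, as required.

(b) Take a smooth solution of the reduced system on $(-\varepsilon,\hat L+\varepsilon)$, with $\varepsilon$ small. Translate its graph by all integer multiples of $(d_j,b_j)$. If $d_j\le\hat L$, the translates overlap, agree, and cover the line. If $d_j>\hat L$, then $b_j>\hat\ell$. The translates are then separated in both coordinates, and we join them smoothly and periodically, with positive derivative.

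In both cases we get a smooth $h$ on $\mathbb R$ with $h'>0$ and $h(w+d_j)=h(w)+b_j$. So $h(L)=\ell$, and (A.4) holds for all $w$. This turns each reduced identity into the original one. ∎

**Lemma A.3.** $K(d^N,L_N)=K^{\rm lin}(d^N,L_N)$.

*Proof.* If $L<S_\infty$, every positive $d_i^N$ exceeds $L_N$. Take $\kappa=\ell/L_N$, or any $\kappa>0$ if $L_N=0$.

Now let $L\ge S_\infty$, and let $h$ be a solution. We show that $h$ is linear.

*Step 1: a common recursion.* For $n\ge N$ and $i\in\mathcal A$, put
$$T_n=S_\infty-S_n,\qquad x_i^n=T_n-d_i^n,\qquad y_i^n=h(x_i^n).$$
If $k$ is the first stage from $n$ on at which $i$ is the pivot, then $d_i^n=\pi_n+\dots+\pi_k$. So $x_i^n=T_{k+1}\in(0,T_n)$. Apply Lemma A.2(a) repeatedly to $h$ on $[0,T_N]$, keeping only the indices in $\mathcal A$. This shows that
$$h(w+\pi_n)=h(w)+h(\pi_n)\qquad\text{for }0\le w\le T_{n+1}. \tag{A.5}$$

From stage $n$ to stage $n+1$, only coordinate $j_n$ of $x^n$ changes. It falls from $T_{n+1}$ to $T_{n+1}-\pi_n>0$. Therefore $\sum_ix_i^n-T_n$ does not depend on $n$. By (A.5), neither does $\sum_iy_i^n-h(T_n)$. Both tend to zero, so both vanish. Consequently
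$$x^n=M_{j_n}x^{n+1},\qquad y^n=M_{j_n}y^{n+1},$$
where the invertible matrix $M_j$ replaces coordinate $j$ by the sum of all coordinates.

*Step 2: the vectors are proportional.* Let $Q_n=M_{j_N}\cdots M_{j_{n-1}}$. Let $H_n$ be the convex hull of its columns, each normalized to sum to one. After the same normalization, $x^N$ and $y^N$ lie in every $H_n$.

The matrix $Q_{n+1}$ is obtained from $Q_n$ by adding column $j_n$ to all other columns, so $H_{n+1}\subset H_n$. Suppose column $j_n$ has a largest sum. Then each new normalized column puts weight at least $1/2$ on it, and $\operatorname{diam}H_{n+1}\le\frac12\operatorname{diam}H_n$. This happens infinitely often. Indeed, a column with a largest sum keeps that property until its index is the pivot, and every index in $\mathcal A$ is the pivot infinitely often.

Hence $y^N=\kappa x^N$ for some $\kappa>0$, and so $y^n=\kappa x^n$ for all $n\ge N$. Summing coordinates gives $h(T_n)=\kappa T_n$. Then (A.5) gives $h(\pi_n)=\kappa\pi_n$.

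*Step 3: linearity.* The function $\varphi(w)=h(w)-\kappa w$ has period $\pi_n$ on $[0,T_n]$, and $\pi_n<T_{n+1}$. So the set $\varphi([0,T_n])$ does not depend on $n$. Since $T_n\to0$, it equals $\{0\}$. Finally, $\varphi$ has period $\pi_N<T_N$ on all of $[0,L_N]$, so it vanishes there. ∎

The last lemma deals with always-takers and never-takers.

**Lemma A.4.** *Assume C1, C2, and either C3–C4 or D. Let $\Delta\in\mathbb R^p$, and let $\phi,\eta$ be smooth on $\mathbb R$, with $\phi$ and $\phi'$ bounded. Suppose that*
$$\phi(r'\theta_0+w)=r'\Delta+\eta(w)\quad\text{for all cells }r\text{ and all }w\in I_r. \tag{A.6}$$
*Then $(\theta_0+\tau\Delta)/(1+\tau\Delta_1)\in\Theta_I$ for all small $\tau$. If $g_0$ and $\eta$ are affine, the equivalent structure can be chosen with linear $g$.*

*Proof.* Put
$$\theta_\tau=\theta_0+\tau\Delta,\qquad u_\tau=u+\tau\,\eta\circ u,\qquad F_\tau=F_0\circ(\mathrm{id}+\tau\phi)^{-1},$$
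and keep $f_V$. By (A.6), the functions (2.2) are unchanged on each $\mathcal X_z$. It remains to restore $P^{11}(z,\cdot)$ at the left end of $\mathcal X_z$ and $P^{10}(z,\cdot)$ at the right end.

Under D, let $\mathcal V_\pm$ be the tails beyond all the $\mathcal X_z$. They are nonempty and satisfy C4 by Remark 2.1. Under C3, an empty tail needs no correction. Also under C3, cells tied under $\theta_0$ stay tied under $\theta_\tau$ by (A.6), so we keep one cell from each tie.

By C4 there are smooth functions $k_z$, compactly supported in $\mathcal V_-$, for which the matrix
$$D=\Big[\int f_0(z'\beta_0+\alpha_0+u)\,k_{\bar z}\,f_V\,dv\Big]_{z,\bar z}$$
is nonsingular. Define
$$\Psi_\tau(a)_z=\int_{v<\inf\mathcal X_z}F_\tau\Big(z'\beta_\tau+\alpha_\tau+u_\tau+\sum_{\bar z}a_{\bar z}k_{\bar z}\Big)f_V\,dv .$$
The derivative of $\Psi_0$ at $0$ is $D$. So on a small closed ball $B$ around $0$, the map
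$$a\mapsto a-D^{-1}\big(\Psi_\tau(a)-\Psi_0(0)\big)$$
takes values in $B/2$ when $\tau=0$. Since $F_\tau\to F_0$ uniformly and $F_0$ is Lipschitz, dominated convergence gives $\Psi_\tau\to\Psi_0$ uniformly on $B$. For small $\tau$ the map therefore sends $B$ into itself. Brouwer's theorem gives $a$ with $\Psi_\tau(a)=\Psi_0(0)$.

This correction restores $P^{11}$ and does not affect $P^{10}$. The same argument on $\mathcal V_+$ restores $P^{10}$. Dividing the outcome equation by $1+\tau\Delta_1$ restores the normalization.

In the affine case we perturb $f_V$ instead of $u_\tau$. By C4 and differentiation, the functions $1$ and $F_0(z'\beta_0+\alpha_0+u)$ are linearly independent on $\mathcal V_-$. So we can choose the $k_z$ with integral zero and with $[\int F_0(z'\beta_0+\alpha_0+u)k_{\bar z}\,dv]$ nonsingular. Repeat the argument with the density $f_V+\sum a_zk_z$, and likewise on $\mathcal V_+$. ∎

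*Proof of the theorem.* Apply Lemma A.2(a) $N$ times, then Lemma A.3, then Lemma A.2(b) $N$ times. For $\theta_1=1$ this gives
$$\theta\in\mathcal P(L)\iff\exists\ell:\ (b(\theta),\ell)\in K(d,L)\iff\exists\ell:\ (b(\theta),\ell)\in K^\infty(d,L). \tag{A.7}$$
Part 1 now follows from Lemma A.1(a).

For $\theta\in\mathcal P(L)$, take $\psi$ from Lemma A.1(b). If $\mathcal X=\mathcal V$, set $g=-h\circ u$ and $F=F_0\circ\psi^{-1}$. Then $F(r'\theta-g(v))=F_0(r'\theta_0+u(v))$ for all cells $r$ and all $v\in\mathcal V$, which proves part 2.

For part 3, apply Lemma A.4 with $\Delta=\theta-\theta_0$, $\phi=\psi-\mathrm{id}$, and $\eta$ a smooth extension of $h-\mathrm{id}$ from $[0,L]$. ∎

## B Proof of Theorem 2.2

*Part 1.* Let $\mathcal M=\operatorname{span}(e_i^N:d_i^N\le L_N)$. By (2.3), each $\theta\in\mathcal P(L)$ has $\theta-\kappa\theta_0\in\mathcal M^\perp$. Conversely, if $\Delta\in\mathcal M^\perp$, then $\theta_0+\tau\Delta$ satisfies (2.3) with $\kappa=1$ for small $\tau$, and it can be normalized. So $\mathcal P(L)$ is a point if and only if $\theta_0^\perp\subset\mathcal M$. By Theorem 2.1, it suffices to show that $\mathcal M=\operatorname{span}(e_i^*:c_i\le L)$.

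Up to and including the stage at which gap $i$ vanishes,
$$d_i^n+S_n=d_i+\sum_{k<n:\,j_k=i}\pi_k.$$
If the gap first vanishes at stage $n$, then $c_i=S_n$ and $e_i^*=e_i^n$. If it never vanishes, then $c_i\ge S_\infty$. This settles the case $L<S_\infty$, in which $d_i^N\le L_N$ means $d_i^N=0$.

If $L\ge S_\infty$, then $e_i^N=e_i^*$. The zero gaps satisfy both $c_i\le L$ and $d_i^N\le L_N$. So do the indices in $\mathcal A$, for which $c_i=S_\infty$. Every other index has $c_i=d_i^N+S_N$, so the two conditions again coincide.

*Part 2.* If $g_0$ and $g$ are linear, so is $h$ in Lemma A.1(a). Hence $\theta$ satisfies (2.3) with $N$ replaced by $0$. Conversely, for such a $\theta$, apply Lemma A.1(b) with $h(w)=\kappa w$. Then apply the affine case of Lemma A.4 with $\eta(w)=(\kappa-1)w$. The first paragraph of part 1, with $N=0$, finishes the argument.

*Part 3.* The first inequality follows from $K^{\rm lin}\subset K$ and (A.7). If $L^{\rm lin}=0$, then $L^{\rm np}=0$, because zero gaps have $c_i=0$ and $e_i^*=e_i$.

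Otherwise let $L\ge2L^{\rm lin}$, let $h$ be a solution for $b=b(\theta)$, and take $d_i,d_j\in(0,L^{\rm lin}]$. Define a walk on $[0,d_i+d_j)$, started at $0$, that moves from $w$ to $w+d_j$ if $w<d_i$ and to $w-d_i$ otherwise. After $a$ upward and $\bar a$ downward steps,
$$w=ad_j-\bar ad_i,\qquad h(w)=ab_j-\bar ab_i.$$
Both stay bounded as $a+\bar a\to\infty$, so $b_i/d_i=b_j/d_j$. Calling this common ratio $\kappa$, we have $e_i'(\theta-\kappa\theta_0)=0$ whenever $d_i\le L^{\rm lin}$. This forces $\theta=\theta_0$.

For optimality, take $\mathcal Z=\{0,1\}^{p-1}$ and
$$\theta_{0,k}=a_k+\sum_{l<k}\theta_{0,l},\qquad a_1=1,\quad a_2=\dots=a_p=1+\varepsilon,\quad 0<\varepsilon<1.$$
The cells are then in binary order. The gaps are $a_1,\dots,a_p$, and their difference vectors form a basis. So $L^{\rm lin}=1+\varepsilon$.

For $1+\varepsilon\le L<2$, let $h(w)=w$ on $[0,L-1]$ and $h(w)=w+1$ on $[1,L]$, with linear interpolation in between. This is a solution with $b_k=a_k+1$, and $b$ is not proportional to $a$. Hence $L^{\rm np}\ge2$. Now let $\varepsilon\to0$. ∎

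## C Proof of Theorem 2.3

For $\theta=(1,\alpha)'$, the two initial forms $e_i'\theta$ are $\alpha$ and $1-\alpha$. By induction, as long as both gaps are positive, the forms at stage $n$ are $k\alpha-a$ and $a'-k'\alpha$, where $(a/k,a'/k')$ is the current Stern–Brocot interval. At such a stage $d_1^n+d_2^n=1-S_n$, and so
$$S_{n+1}=1-\max(d_1^n,d_2^n).$$

This is Euclid's algorithm. If $\alpha_0$ is irrational, both gaps stay positive and tend to zero, so $S_\infty=1$. For $L\ge1$, both conditions in (2.3) are equalities, and they force $\alpha=\alpha_0$. If $\alpha_0$ has denominator $q$, the gaps reach $(1/q,1/q)$. One of them vanishes at the next stage, where $S_n=1-1/q$. For $L\ge1-1/q$, its equation forces $\alpha=\alpha_0$.

If $L<L^*$, then $N$ is the first stage at which (2.4) holds, and both gaps exceed $L_N$. Since $\kappa$ may be arbitrarily small, (2.3) says exactly that $a/k<\alpha<a'/k'$.

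It remains to show that every such $\alpha$ is attained, whatever the tails. Take $\psi$ from (A.3). Near $[0,L]$ it satisfies
$$\psi(w+1)=\psi(w)+1,\qquad\psi(w+\alpha_0)=\psi(w)+\alpha. \tag{C.1}$$
Keep $\psi$ on $[0,1]$, and redefine it elsewhere so that the first identity holds on $\mathbb R$. As $L<1$, this does not change $\psi$ near $[0,1+L]$. So $\psi$ is still smooth, and the second identity is preserved. Put $F=F_0\circ\psi^{-1}$ and
$$-g(v)=\begin{cases}\psi(u(v)),&v>\inf\mathcal X,\\ \psi(u(v)+\alpha_0)-\alpha,&v<\sup\mathcal X.\end{cases}$$
The two formulas agree on $\mathcal X$ by (C.1). For $z\in\{0,1\}$ we obtain
$$F(z-g(v))=F_0(z+u(v))\quad\text{for }v>\inf\mathcal X,$$
$$F(z+\alpha-g(v))=F_0(z+\alpha_0+u(v))\quad\text{for }v<\sup\mathcal X.$$
Integrating against $f_V$ shows that $P^{10}$ and $P^{11}$ are unchanged on $\mathcal X$. ∎

## D Proof of Theorem 3.1

Let $\theta\in\Theta_I$. Since $u$ is injective, (A.1) and the continuity of $g$ give a continuous $h$ on the compact set $\bigcup_zI_z$ with
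$$\psi(r'\theta_0+w)=r'\theta+h(w),\qquad w\in I_r. \tag{D.1}$$
Along a chain, $\sum_k(r_k-\bar r_k)'\theta=h(w_n)-h(w_0)$, which is bounded. So $\theta\in\mathcal B(\rho)$.

The spaces $\mathcal B(\rho)$ are nonincreasing in $\rho$ and have dimension between $1$ and $p$. Thus, apart from at most $p-1$ values of $\rho$, we have $\mathcal B(\rho)=\mathcal B(\bar\rho)$ for some $\bar\rho>\rho$. Fix $\Delta$ in this space. We use the standard fact that a bounded cocycle is a coboundary, as in Gottschalk and Hedlund (1955).

Work with the supports of half-width $\bar\rho$. Let $\eta_0(w)$ be the supremum of $\sum_k(r_k-\bar r_k)'\Delta$ over chains that end at $w$. This function is bounded. It is Borel, since there are countably many sequences of cells and each allows a closed set of endpoints.

Suppose $r'\theta_0+w=\bar r'\theta_0+\bar w$, with $w\in I_r$ and $\bar w\in I_{\bar r}$. Appending this step to a chain, in either direction, gives
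$$r'\Delta+\eta_0(w)=\bar r'\Delta+\eta_0(\bar w).$$
Hence $\phi_0(r'\theta_0+w)=r'\Delta+\eta_0(w)$ is well defined.

Extend $\phi_0$ and $\eta_0$ by zero, and convolve both with the same smooth density of small support. Each $I_r$ for $\rho$ lies in the interior of the corresponding interval for $\bar\rho$. So the smoothed functions satisfy (A.6) for $\rho$. Lemma A.4 gives $\Delta\in\operatorname{span}\Theta_I$. ∎

## E Proof of Theorem 3.2

**Lemma E.1.** *Let $a/\lambda$ be irrational, and let $H$ be a nonempty open subset of $\mathbb R/\lambda\mathbb Z$. There are smooth $\lambda$-periodic functions $\xi$ and $\chi\ge0$, with $\chi$ of mean one and with support contained in $H$, such that*
$$\xi(w+a)-\xi(w)=1-\chi(w).$$

*Proof.* Finitely many of the sets $H-ka$, $k\ge0$, cover the circle. Take a smooth partition of unity $(\zeta_k)$ subordinate to them. Put $\chi(w)=\sum_k\zeta_k(w-ka)$ and $\xi(w)=\sum_k\sum_{l=1}^k\zeta_k(w-la)$. The identity follows by telescoping. ∎

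The interval $I_0$ has length $L$, and $I_1=I_0+s$. Put $J=I_0\cap I_1$.

*Sufficiency.* Assume (3.1), and take an equivalent structure with coefficient $\alpha$. By (D.1), $\psi(w+\alpha_0)=\psi(w)+\alpha$ on $W=I_0\cup(1+I_1)$. Since $L\ge|1+s|$, the set $W$ is an interval, and its length is at least $|\alpha_0|$. So $\psi|_W$ extends to a continuous $\bar\psi$ that satisfies this identity on $\mathbb R$.

The function $\bar\psi(w+1)-\bar\psi(w)$ has period $\alpha_0$. Both $J$ and $J+1$ lie in $W$, so by (D.1) this function equals $1$ on $J$. As $J$ has length $L-|s|\ge|\alpha_0|$, it equals $1$ everywhere. Therefore $\lim_{w\to\infty}\bar\psi(w)/w$ equals both $1$ and $\alpha/\alpha_0$.

*Necessity.* By Lemma A.4, it suffices to solve (A.6) with $\Delta=(1,0)'$. We use Lemma E.1 with $a=1$ and $\lambda=|\alpha_0|$.

Suppose first that $L<|\alpha_0|+|s|$. Then $J$ is empty or shorter than $|\alpha_0|$, so we can arrange that $\xi(w+1)-\xi(w)=1$ near $J$. Take $\phi=\xi$. Take $\eta(w)=\xi(w)$ near $I_0$ and $\eta(w)=\xi(w+1)-1$ near $I_1$.

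Suppose next that $L<|1+s|$. Let $W_z$ be the convex hull of $(z+I_z)\cup(z+\alpha_0+I_z)$. Then $W_0\cap W_1$ is empty or has length $L+|\alpha_0|-|1+s|<|\alpha_0|$. So we can arrange that $\xi(w)-\xi(w-1)=1$ near $W_0\cap W_1$. Take $\eta=\xi$. Take $\phi(w)=\xi(w)$ near $W_0$ and $\phi(w)=\xi(w-1)+1$ near $W_1$.

In each case the two local definitions agree on their overlap, and they extend to a smooth function of compact support. Since $\xi$ has period $\alpha_0$, (A.6) holds. ∎

## F Proof of Theorem 3.3

Here $u(v)=v$, and all $P^{ij}$ are bounded away from zero for $x\in[0,2]$. Constants depend only on $\alpha_0$, $f_0$ and $f_V$.

*Upper bound.* Fix $0<\bar L<1$ with $\bar L\le L$. Apply Lemma E.1 with $a=\alpha_0$, $\lambda=1$ and $H=(\bar L,1)$. Put $\psi_\tau=\mathrm{id}+\tau\xi$ and $F_\tau=F_0\circ\psi_\tau^{-1}$, keep $f_V$, and set
$$-g_\tau(v)=\begin{cases}\psi_\tau(v),&v\ge0,\\ \psi_\tau(v+\alpha_0)-\alpha_0-\tau,&v\le0.\end{cases}$$
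The two formulas differ by $\tau\chi(v)$, which vanishes near $0$. So $g_\tau$ is smooth.

As in Section C, the untreated response probabilities are unchanged for $v\ge0$, and the treated ones are unchanged for $v\le0$. For $v\ge0$, the treated response probability is $F_\tau\big(\psi_\tau(z+\alpha_0+v)+\tau\chi(v)\big)$. Thus $\dot P^{10}=\dot P^{00}=0$ and
$$\dot P^{11}(z,x)=-\dot P^{01}(z,x)=\int_0^xf_0(z+\alpha_0+v)\,\chi(v)\,f_V(v)\,dv.$$
This vanishes for $x\le\bar L$. It is bounded uniformly in $\bar L$, because $\chi\ge0$ and $\int_0^2\chi=2$. The information is therefore at most $C(L-\bar L)/L$. Take $\bar L=L$ if $L<1$, and let $\bar L\uparrow1$ otherwise.

*Lower bound.* Let $\varepsilon=L-1\in(0,1]$, and take any path, with information $\mathcal J$. Consider the cells $(z,y)=(0,0),(0,1),(1,0)$, whose true indices are $t=0,\alpha_0,1$. Put
$$m_t(x)=F_\tau(t+\tau y-g_\tau(x)),\qquad R_t(x)=\frac{\dot m_t(x)}{f_0(t+x)}.$$
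With $\phi=\dot F/f_0$ and $\eta=-\dot g$, we have $R_t(x)=y+\phi(t+x)+\eta(x)$. Hence
$$\begin{aligned}R_{\alpha_0}(x)-R_0(x+\alpha_0)&=1+\eta(x)-\eta(x+\alpha_0),\\ R_{\alpha_0}(x+1-\alpha_0)-R_1(x)&=1+\eta(x+1-\alpha_0)-\eta(x).\end{aligned} \tag{F.1}$$

Let $k$ be a smooth density supported in $(0,\varepsilon)$, with $\|k\|_2\le C\varepsilon^{-1/2}$. Integrate the first line of (F.1) against $A=\mathbf 1_{[0,1-\alpha_0]}*k$ and the second against $B=\mathbf 1_{[0,\alpha_0]}*k$, and add. The total weight on $\eta$ is
$$\big(\mathbf 1_{[0,1-\alpha_0]}-\mathbf 1_{[\alpha_0,1]}+\mathbf 1_{[1-\alpha_0,1]}-\mathbf 1_{[0,\alpha_0]}\big)*k=0.$$
Since $\int A+\int B=1$, we obtain
$$1=\sum_t\int\omega_tR_t\,dx, \tag{F.2}$$
where $\omega_{\alpha_0}=A+B(\cdot-1+\alpha_0)$, $\omega_0=-A(\cdot-\alpha_0)$ and $\omega_1=-B$. These weights have compact support in $(0,L)$. They satisfy $|\omega_t|\le2$ and $\|\omega_t'\|_2\le4\|k\|_2$.

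Let $G_t$ be $-P^{10}(0,\cdot)$, $P^{11}(0,\cdot)$, $-P^{10}(1,\cdot)$ for $t=0,\alpha_0,1$ respectively. Let $G=P^{11}(0,\cdot)+P^{01}(0,\cdot)$. Differentiating (2.2) along the path gives
$$\dot m_tf_V=\partial_x\dot G_t-m_t\,\partial_x\dot G.$$
The $L^2(0,L)$ norms of $\dot G_t$ and $\dot G$ are at most $C\mathcal J^{1/2}$. Substitute into (F.2), integrate by parts, and apply the Cauchy–Schwarz inequality. This gives $1\le C\varepsilon^{-1/2}\mathcal J^{1/2}$, that is, $\mathcal J\ge c\,\varepsilon$.

*Linear paths.* Now $\eta'$ is constant, and the right sides of (F.1) are $1-\alpha_0\eta'$ and $1+(1-\alpha_0)\eta'$. Take fixed smooth weights $A$ and $B$, compactly supported in $(0,1-\alpha_0)$ and $(0,\alpha_0)$, with integrals $1-\alpha_0$ and $\alpha_0$. Then (F.2) holds for every $L\in[1,2]$, with weights that do not depend on $L$. The same argument gives $\mathcal J\ge c$. ∎
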